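# Two Inhibitory Edges Suffice: A Dichotomy for the Convergence of Symmetric Connectionist Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete Hopfield net with only excitatory edges can be brought to a stable state in a linear number of moves. With edges of both signs, every route to a stable state may be exponentially long. We determine exactly how much inhibition separates these behaviors. If the inhibitory edges form a star with at most three edges, a linear number of moves always suffices. For every other arrangement, every firing order can be forced to take exponential time, and finding a reachable stable state is PSPACE-hard. In particular, two inhibitory edges suffice, even at maximum degree four, and even if the network is at rest until one weight is increased by one.

## 1 Inhibition in Connectionist Networks

A symmetric connectionist network [Hop82] computes by relaxation. Its nodes change state one at a time, each change lowers an energy function, and the answer is the stable state in which the process ends.

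Relaxation can be very slow. Papadimitriou, Schäffer and Yannakakis [PSY90, SY91] showed that every route from a given state to a stable state may be exponentially long, and that finding the end of such a route is PSPACE-hard. Exponential lower bounds were later obtained at degree four [MT10, MS24] and at bounded pathwidth (see [KV26]). Orponen [Orp96] showed that symmetric networks can carry out any polynomial-space computation. None of these results limits the number of inhibitory edges.

On the other hand, a network with no inhibitory edges always has a short route to a stable state [Alo85, MRRS13]. Kasif, Banerjee, Delcher and Sullivan [KBDS93] proved the same for purely inhibitory networks whose nodes all start in the same state, and they pointed to mixed signs as the source of slow convergence. They also asked what networks with restricted structure can compute. This leaves two questions:

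1. How many inhibitory edges, and in what arrangement, must be added to an excitatory network before every firing order can be slow?
2. What can a network with so little inhibition compute?

One might expect the cost to grow gradually, say as $n^{O(k)}$ for $k$ inhibitory edges, since for fixed $k$ even a global energy minimum can be found in polynomial time. We show that there is no intermediate regime.

Section 2 states the classification, and Section 3 proves the linear upper bound. In Sections 4 and 5 we build an excitatory network that performs an arbitrary computation, provided that four clock signals arrive in the right order. In Sections 6 and 7 we enforce that order with two disjoint inhibitory edges, with a triangle, and with a star of four edges. Section 8 solves an open problem of [KBDS93] on locally perturbed networks and gives the consequence for MAX-CUT. Section 9 shows that a single inhibitory edge can make random firing exponentially slow. Earlier techniques are credited where they are used.

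## 2 The Discrete Hopfield Network and Its Inhibitory Graph

A discrete Hopfield network (DHN) is a simple graph on $n$ nodes with nonzero edge weights $w_{uv}$. Node $v$ is *on* ($x_v=+1$) or *off* ($x_v=-1$), and its *field* is
$$\varphi_v=\sum_u w_{uv}x_u .$$
The node is *unstable* if $x_v\varphi_v<0$. As in [KBDS93], a node with zero field keeps its state.

A *move* changes the state of one unstable node, which either *rises* (turns on) or *falls*. A sequence of moves is also called a *legal sequence*, and it is *complete* if it ends in a stable state. Every move lowers $J(\vec x)=-\vec x^{\,T}W\vec x$, so a legal sequence never repeats a state.

An edge is *excitatory* if its weight is positive and *inhibitory* otherwise. The *inhibitory graph* consists of the inhibitory edges and their endpoints. We study the following problem.

**Reachable Stable State**

*Input:* A DHN and a state $\vec x$.
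*Output:* The final state of some complete legal sequence from $\vec x$.

**Theorem 1** *Fix a graph $I$ without isolated vertices, and consider the DHNs with inhibitory graph $I$.*

*(a) If $I$ is empty or is a star with at most three edges, then every state has a complete legal sequence of at most $20n$ moves. Such a sequence can be found in polynomial time.*

*(b) For every other $I$, there is an infinite family of bounded-degree networks with initial states from which every complete legal sequence has $2^{\Omega(n)}$ moves. Moreover, Reachable Stable State is PSPACE-hard, even when only one stable state is reachable. If $I$ consists of two disjoint edges, both statements hold at maximum degree four.*

The problem is always solvable in polynomial space by running the network. For fixed $I$, a global minimum of $J$ can be found by trying all states of the vertices of $I$ and computing a minimum cut for each [PR75]. Thus in case (b) it is easy to find the best stable state, but PSPACE-hard to find one that the network can reach.

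## 3 Linear Convergence for Small Inhibitory Stars

Suppose the inhibitory graph is a star with center $h$ and leaf set $\Lambda$. (If it is empty, let $h$ be any node and $\Lambda=\emptyset$.) Let $R$ be the set of nodes other than $h$. We write a state as $(X,b)$, where $X\subseteq R$ is the set of nodes that are on, and $b$ is $1$ if $h$ is on and $0$ otherwise. Put $\lambda(X)=X\cap\Lambda$. The signs of the weights give three facts.

- **(M1)** The field of a node of $R$ is nondecreasing in $X$.
- **(M2)** The field of a node of $R\setminus\Lambda$ is also nondecreasing in $b$.
- **(M3)** The field of $h$ is nondecreasing in $X$ among sets with the same $\lambda(X)$.

Hold $h$ at $b$, and let nodes of $R$ rise for as long as possible. Call the result $U_b(X)$. By (M1), this is the least superset of $X$ at which no off node of $R$ has positive field. Hence $U_b$ does not depend on the order of the moves, preserves inclusion, and is idempotent. Define $D_b$ in the same way using falls.

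By (M1), falls in $R$ cannot enable a rise in $R$, and rises cannot enable a fall. So applying $U_b$ and $D_b$ in either order makes all of $R$ stable.

**Algorithm 1—The Alternating Algorithm**

*Input:* A state $(X,0)$. Reversing all states shows that assuming $h$ to be off loses nothing.
*Output:* A stable state.
*Method:* Alternate between rises and falls as follows.

> $T_0\leftarrow D_0(X)$
> **for** $i=1,2,\dots$ **do**
> &emsp; $A_i\leftarrow U_0(T_{i-1})$; **if** $h$ is stable **then** stop, **else** $h$ rises
> &emsp; $S_i\leftarrow U_1(A_i)$
> &emsp; $B_i\leftarrow D_1(S_i)$; **if** $h$ is stable **then** stop, **else** $h$ falls
> &emsp; $T_i\leftarrow D_0(B_i)$

Round $i$ consists of rises from $(T_{i-1},0)$ to $(S_i,1)$, followed by falls to $(T_i,0)$. It has at most $2n$ moves.

**Lemma 2** *Suppose a legal sequence of falls leads from $(X,b)$ to $(Y,b')$. If $X'\subseteq X$ and $\lambda(X')=\lambda(X)$, then a legal sequence of falls leads from $(X',b)$ to $(X'\cap Y,b')$. The dual statement holds for rises.*

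**Proof:** Replay the sequence, omitting the nodes of $X\setminus X'$. At each step the new state is contained in the old one and agrees with it on $h$ and $\Lambda$. By (M1) and (M3) no field is larger than before, so each fall is still legal. □

**Lemma 3** *The sets reached by Algorithm 1 satisfy the following.*

*(i) If $\lambda(A_{i+1})\subseteq\lambda(S_i)$, then $S_{i+1}\subseteq S_i$. If $\lambda(T_i)\subseteq\lambda(T_{i+1})$, then $T_i\subseteq T_{i+1}$.*

*(ii) $\lambda(S_i)\ne\lambda(S_{i+1})$ and $\lambda(T_i)\neq\lambda(T_{i+1})$.*

**Proof:** (i) On the way from $T_i\subseteq S_i$ to $A_{i+1}$, consider the first node outside $S_i$ to rise. By hypothesis it is not a leaf. By (M1) and (M2) its field is at most its field at $(S_i,1)$, which is not positive. So there is no such node. Hence $A_{i+1}\subseteq S_i$, and $S_{i+1}\subseteq U_1(S_i)=S_i$.

Similarly, the first node of $T_i$ to fall in round $i+1$ would not be a leaf. Its field would be at least its field at $(T_i,0)$, which is not negative.

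(ii) If $\lambda(S_i)=\lambda(S_{i+1})$, then $T_i\subseteq S_{i+1}\subseteq S_i$ by (i). Lemma 2, applied to the falls of round $i$, gives a legal sequence from $(S_{i+1},1)$ back to $(T_i,0)$. This repeats a state, which is impossible. The other statement is dual. □

**Proposition 4** *If $|\Lambda|\le3$, then from every state a complete legal sequence of at most $20n$ moves can be found in polynomial time.*

**Proof:** If Algorithm 1 does not complete seven rounds, it makes at most $15n$ moves. Suppose that it does complete seven.

The map $U_1U_0D_0D_1$ takes each $S_i$ to $S_{i+1}$ and preserves inclusion. If $S_{i+1}\subseteq S_i$ for some $i\le3$, it follows that $S_i\supseteq\dots\supseteq S_{i+4}$. By Lemma 3(ii) this gives five strictly nested subsets of $\Lambda$, which is impossible. In the same way $T_i\subseteq T_{i+1}$ is impossible for $i\le 3$. Lemma 3(i) now gives
$$\lambda(A_{i+1})\not\subseteq\lambda(S_i)\quad(1\le i\le3),\qquad \lambda(T_i)\neq\emptyset\quad(0\le i\le3).$$
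For $1\le i\le3$, the set $\lambda(S_i)$ is therefore a proper subset of $\Lambda$. It contains the distinct nonempty sets $\lambda(T_{i-1})$ and $\lambda(T_i)$. We conclude that

$(*)$ *in a run that completes seven rounds, each of $S_1,S_2,S_3$ contains exactly two leaves.*

Now $A_2$ contains a leaf of $T_1\subseteq S_1$ and also a leaf outside $S_1$. Hence $\lambda(A_2)=\lambda(S_2)$, and we can take a shortcut. Follow the algorithm only as far as $(A_2,1)$. Use Lemma 2 to replay the falls of round 2, arriving at $(A_2\cap T_2,0)$, and restart the algorithm there.

If the new run reaches its first set $S_1'$, then
$$S_1'\subseteq U_1U_0(A_2)\cap U_1U_0(T_2)=S_2\cap S_3 .$$
Since $\lambda(S_2)$ and $\lambda(S_3)$ are distinct pairs, $S_1'$ contains at most one leaf. By $(*)$ the new run does not complete seven rounds. We have made at most $5n$ moves before the restart and at most $15n$ after it. □

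This proves Theorem 1(a). Lemmas 2 and 3 adapt the no-passing and return-point-memory arguments for externally driven systems [Mid92, SDK+93]. Here the driving node belongs to the network, so a return to an earlier state is a contradiction.

## 4 Reformulation in Terms of Asynchronous Circuits

The lower bounds are easier to describe with directed circuits. A *circuit* consists of *elements* with values $0$ (off) or $1$ (on). The inputs of an element are distinct other elements or constants, possibly negated. There are two kinds of element.

- A *gate* has one, three or five inputs, and is unstable when it differs from their majority. This includes copies, $a\wedge b=\mathrm{maj}(a,b,0)$ and $a\vee b=\mathrm{maj}(a,b,1)$.
- A *latch* $C(a;b)$ has a *supply* $a$ and a *control* $b$. It is unstable when $a$ and $b$ agree with each other and differ from it.

Some gates may be grouped into *clusters*. Inputs within a cluster are mutual and negated: if $u$ reads $v$, then $u$ has the input $\neg v$ and $v$ has the input $\neg u$.

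A circuit is *ordered* if it can be listed in *blocks*, each a gate, a latch or a cluster, subject to two conditions. Every nonconstant input comes from an earlier block, except for controls and inputs within a cluster. Every element has at most four readers outside its block.

Unstable elements move one at a time, in any order. A move is *clean* if every other element that was unstable before it remains unstable after it.

**Proposition 5** *An ordered circuit and its initial state can be converted in polynomial time into a DHN with integer weights and an initial state, using $O(1)$ nodes per element. One node represents each element, and the following hold.*

*(i) The inhibitory edges correspond to the negated inputs, two mutual inputs sharing one edge. No field is ever zero.*

*(ii) The maximum degree is at most four, provided that every element has at most three inputs and three readers, and every cluster member has only one reader outside its cluster.*

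*(iii) In any legal sequence of the network, the moves of representing nodes are moves of the circuit, as long as the earlier ones were clean. During this time the network is stable exactly when the circuit is.*

The proof is in the Appendix. The latch is Muller's C-element, and cleanness is his semimodularity condition [MB59]. Directing symmetric edges by means of rapidly decreasing weights is standard [Par90, Orp96]. What matters below is that a control may come from a later block, which permits feedback.

## 5 An All-Excitatory Engine

Fix a Boolean circuit $f:\{0,1\}^m\to\{0,1\}^m$ of size $|f|\ge m$, a word $z$, and an integer $\ell\ge1$. Put $\tau=3^\ell-1$. We say that a network with an initial state *iterates $f$* if all its complete legal sequences have at least $\tau$ moves and end in the same state, which displays $f^\tau(z)$ on designated nodes.

This section builds the part common to all our constructions. It has no negated inputs. A bit $v$ is carried by a *pair* of elements $v[0],v[1]$, and has value $b$ when only $v[b]$ is on. A Boolean circuit acts on pairs by the usual double-rail translation [Gol77]. Negation copies the two elements crosswise, and the conjunction of $u$ and $v$ is the pair $(u[0]\vee v[0],\ u[1]\wedge v[1])$.

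**The counter.** For $0\le t\le\tau$ let $t_i$ be the ternary digits of $t$, and put $\sigma_i=\lfloor t/3^i\rfloor\bmod2$. Thus $\sigma_\ell=0$. For $0\le i<\ell$ define
$$\alpha_i=\begin{cases}\sigma_{i+1}&t_i\ge1\\ \neg\sigma_{i+1}&t_i=0,\end{cases}\qquad \beta_i=\begin{cases}\sigma_{i+1}&t_i=2\\ \neg\sigma_{i+1}&t_i\le1.\end{cases}$$
Checking the three values of $t_i$ gives
$$\sigma_i=\mathrm{maj}(\sigma_{i+1},\neg\alpha_i,\beta_i).\tag{1}$$

Let $t<\tau$, and let $p$ be the lowest position with $t_p\neq2$. When $t$ increases by one, $\sigma_p,\dots,\sigma_0$ change and the other $\sigma_i$ do not. For $i<p$ the changes in $t_i$ and $\sigma_{i+1}$ cancel in the definitions of $\alpha_i$ and $\beta_i$. Hence

$(**)$ *exactly one of the bits $\alpha_i,\beta_i$ changes; it has index $p$, and its new value is $\sigma_{p+1}$.*

Let the word $\omega_t$ consist of all the bits $\alpha_i,\beta_i$ at time $t$, followed by $f^t(z)$. The digits of $t$ can be recovered from these bits by means of (1). So there is a circuit $\hat f$ of size $O(|f|+\ell)$ that maps $\omega_t$ to $\omega_{t+1}$ for $t<\tau$ and fixes $\omega_\tau$. By inserting copies we may assume that each value in $\hat f$ is used at most twice, counting an output as a use.

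**The stages.** There are four stages, indexed by $j$ modulo 4. Stage $j$ receives an external *clock* $K_j$ and has the following parts.

1. A chain of copies of $K_j$, one copy for each bit of the word.
2. For each bit, a pair of latches supplied by that copy. They are controlled by the corresponding output pair of stage $j-1$.
3. If $j$ is even, the double-rail version of $\hat f$ applied to these latches. It provides the outputs of the stage. If $j$ is odd, the outputs are the latches themselves.
4. A detector. Let $o_1,o_2,\dots$ be gates computing $v[0]\vee v[1]$ for all the pairs $v$ in parts 2 and 3. Put $e_1=o_1$ and $e_{r+1}=C(e_r;o_{r+1})$, and call the last of these $E_j$.

**The battery.** For each counter bit $v\in\{\alpha_i,\beta_i\}$, let $Y_v[b]$ be the disjunction of the latches for $v[b]$ in stages 1 and 3. The battery starts from the constant pair $\sigma_\ell=0$. For $i=\ell-1,\dots,0$ and $b=0,1$ it has the elements
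$$\alpha_i[b]=C(\sigma_{i+1}[b];Y_{\alpha_i}[b]),\qquad \beta_i[b]=C(\sigma_{i+1}[b];Y_{\beta_i}[b]),$$
$$\sigma_i[b]=\mathrm{maj}(\sigma_{i+1}[b],\alpha_i[1-b],\beta_i[b]).$$
Finally, stage $j$ has an *acknowledgement*
$$Z_j=C(\sigma_0[1];E_j)\quad(j=1,2),\qquad Z_j=C(\sigma_0[0];E_j)\quad(j=3,0).$$

These parts form the *engine*. Each of its elements has at most three inputs and three readers within it. A *sequencer* is an ordered circuit that reads the $Z_j$ and produces the $K_j$. The combined circuit is ordered: list the battery, the $Z_j$, the sequencer, the stages, and the gates $Y$.

Stage $j$ is *empty* if $K_j$, $Z_j$ and all its elements are off. It is *full* if $K_j$, $Z_j$, its chain and its detector are on, its latch pairs hold a word, and part 3 (if present) has been evaluated on that word. The engine is *at rest* if the following hold.

- The full stages form a cyclic interval of one, two or three stages that includes an odd stage. The other stages are empty.
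- Each full stage after the first holds the output of its predecessor.
- Each full odd stage holds some $\omega_t$, with $t$ odd in stage 1 and even in stage 3.
- The gates $Y$ are stable. A battery element $v[b]$ is on exactly when $v=b$ at some time $t$ for which an odd stage holds $\omega_t$.

Two operations are *allowed* at rest. We may *fill* stage $j$, by raising $K_j$, if stage $j-1$ is full and stages $j,j+1$ are empty. We may *empty* stage $j$, by lowering $K_j$, if it is the first full stage and some other full stage is odd.

**Proposition 6** *An engine at rest is stable. Suppose an allowed operation is begun on stage $j$, and no clock changes again until $Z_j$ moves. Then, in every order, the moves within the engine are clean, each element moves at most once, and $Z_j$ moves last, leaving the engine at rest.*

*The one exception is the filling of an odd stage when the other odd stage holds $\omega_\tau$. In that case the engine **halts**: it reaches a unique stable state in which both odd stages hold $\omega_\tau$, and $Z_j$ does not move.*

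**Proof:** At rest, a stage latch agrees with its supply or its control, or else these two disagree. Each battery latch agrees with its control. If one odd stage is full, the battery gates are stable by (1). If both are full, they hold consecutive words $\omega_t,\omega_{t+1}$. By $(**)$ at most one input of each battery gate differs between times $t$ and $t+1$, so the gate is stable in the union of the two states as well. Each $Z_j$ agrees with $E_j$, and the remaining elements are stable by definition.

The engine has no negations. After one clock rises in a stable state, therefore, only rises can become enabled, and they stay enabled until they occur. The same holds for falls. Thus all moves are clean, and no element moves twice.

When stage $j$ is filled, its chain rises and exactly one element of each pair rises. Stage $j+1$ does not respond, because its clock is off. When stage $j$ is emptied, its controls are already off, so all its elements fall. Stage $j+1$ keeps its word, because its clock is on. In either case every move in stage $j$ must precede that of $E_j$.

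Let $j$ be even. Then the battery is unaffected. The supply of $Z_j$ is on exactly when stage $j-1$ is full, so it is on during a filling and off during an emptying. Hence $Z_j$ follows $E_j$.

Let $j$ be odd, and suppose it is being filled with $\omega_{t+1}$. By $(**)$ exactly one gate $Y$ rises, and the latch that it controls has its supply on. That latch rises. It is followed in turn by the elements for the new values of $\sigma_p,\dots,\sigma_0$, the last of which is the supply of $Z_j$. Every other battery latch continues to agree with its control. So $Z_j$ rises, and only after everything else has moved.

When an odd stage holding $\omega_t$ is emptied, the elements for the old values fall in the same order. The battery latch concerned can fall because, by $(**)$, its supply is off. In both cases $Z_{j+1}$ continues to agree with $E_{j+1}$ and stays put.

In the exceptional case the stage receives $\omega_\tau$ again. No gate $Y$ changes, so the supply of $Z_j$ stays off. □

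Driving a symmetric simulation by a heavily weighted counter is an idea of Orponen [Orp96], and double-rail stages with completion detectors are standard in asynchronous design. Melliti et al. [MRRS16] used a double-rail encoding to obtain monotone Boolean networks in which one particular stable state is exponentially far away. In their networks another stable state is always near. Our remaining task is to remove every such shortcut with a fixed amount of inhibition.

## 6 Exponential Lower Bound with Two Inhibitory Edges

The idea is to use each inhibitory edge in both directions. One joins two nodes that are never both on, and it converts a fall into a rise. The other joins two nodes that are never both off, and it converts a rise into a fall.

**Proposition 7** *A DHN that iterates $f$, with $O(|f|+\ell)$ nodes, maximum degree four and two disjoint inhibitory edges, can be constructed in time polynomial in $|f|+\ell$.*

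**Proof:** For $s\in\{0,1\}$ write $\bar s=1-s$ and
$$G_s=K_{2s},\quad P_s=Z_{2s},\quad H_s=K_{2s+1},\quad Q_s=Z_{2s+1}.$$
The sequencer is as follows, in order, with clusters $\{g_0,g_1\}$ and $\{h_0,h_1\}$:
$$q_s=C(Q_s;d_s),\qquad p_s=P_s\wedge q_s,\qquad d_s=Q_s\vee p_{\bar s},$$
$$g_s=q_{\bar s}\wedge\neg g_{\bar s},\qquad h_s=p_s\vee\neg h_{\bar s},$$
$$G_s=g_s\wedge Q_{\bar s},\qquad H_s=P_s\vee h_s .$$
By Proposition 5 the only inhibitory edges are $g_0g_1$ and $h_0h_1$, and the degree is at most four.

Start with the engine at rest and only stage 3 full, holding $\omega_0$. Of the elements named above, let exactly $Q_1,d_1,q_1,h_1,H_1$ be on. Then only $g_0$ is unstable. In the table below, each line makes the first element of the next line unstable. The right column accounts for all other readers.

| Move | Why nothing else becomes unstable |
|---|---|
| $g_0$ rises | $g_1$ is already off |
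| $G_0$ rises, stage 0 fills, $P_0$ rises | $q_0$ keeps $p_0$ off |
| $H_0$ rises, stage 1 fills, $Q_0$ rises | $d_0$ keeps $q_0$ off; $g_1$ keeps $G_1$ off |
| $d_0$ rises, then $q_0$ rises | $g_0$ keeps $g_1$ off |
| $p_0$ rises | $d_1$ is already on |
| $h_0$ rises | $H_0$ is already on |
| $h_1$ falls | $h_0$ is already on |
| $H_1$ falls, stage 3 empties, $Q_1$ falls | $p_0$ keeps $d_1$ on; $d_1$ keeps $q_1$ on |
| $G_0$ falls, stage 0 empties, $P_0$ falls | $h_0$ keeps $H_0$ on |
| $p_0$ falls | $h_0$ stays on because $h_1$ is off |
| $d_1$ falls, then $q_1$ falls | $p_1$ is already off |
| $g_0$ falls | $G_0$ is already off |

The sets of full stages are successively $\{3\},\{3,0\},\{3,0,1\},\{0,1\},\{1\}$. Thus all four operations are allowed, and Proposition 6 applies.

At the end stage 1 holds $\omega_1$, exactly $Q_0,d_0,q_0,h_0,H_0$ are on, and only $g_1$ is unstable. This is the starting position with the subscripts exchanged and the word advanced by one step. The table therefore repeats $\tau$ times. During the next repetition the engine halts, and the whole circuit is stable. All moves are clean, so Proposition 5 transfers the conclusion to the network. □

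## 7 The Triangle and the Star with Four Edges

Both remaining sequencers produce three signals $a_0,a_1,a_2$ that rotate. We first connect such signals to the engine by a ring of twelve latches. Subscripts are taken modulo 12 for $c$ and $r$, and modulo 3 for $a$ and $b$. Put
$$c_k=C(r_{k-1};a_k),\qquad K_j=c_{3j},\qquad b_k=\mathrm{maj}(r_k,r_{k+3},r_{k+6},r_{k+9},0),$$
where $r_{3j}$ denotes $Z_j$, and $r_k$ denotes $c_k$ when $3\nmid k$. The ring is ordered, because every chain of supplies in it leads back to some $Z_j$.

Initially $c_k$ and $r_k$ are on exactly for $-4\le k\le2$. Of the signals $a$ and $b$, only $a_2$ and $b_2$ are on. The engine is at rest with stages 3 and 0 full, both holding $\omega_0$.

In *task* $k^+$ the elements $a_k,c_k,r_k,b_k$ rise in this order. In task $k^-$ they fall in this order. When $3\mid k$, an engine operation takes place between $c_k$ and $r_k$. The intended list of tasks is
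$$3^+,\ (-4)^-,\ 4^+,\ (-3)^-,\ \dots,\ k^+,\ (k-7)^-,\ (k+1)^+,\ \dots\tag{2}$$
Tasks that would precede $3^+$ are regarded as finished.

**Lemma 8** *Suppose the signals $a$ move only to begin tasks, in the order (2). Suppose also that a task begins only after the task two places before it has finished. Then each task that is begun runs to its end, unless the engine halts during it. No other element of the ring or the engine becomes unstable, and no unstable one is disabled.*

**Proof:** We use induction on the moves. At most two tasks are in progress, and they are consecutive. Any three consecutive tasks have different residues modulo 3. So $a_k$ does not change again during its task, and engine operations never overlap.

The latches that are on form an interval of at most nine indices. Only the latch just beyond its upper end can be off with its supply on. If $r_k$ is the last to have risen, this latch is $c_{k+1}$. Its control was turned off by task $(k-8)^-$, which began before $k^+$, and stays off until $(k+1)^+$ begins. By then $k^+$ has finished. So $c_{k+1}$ becomes unstable exactly when its task begins.

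Dually, only the lowest latch can be on with its supply off. After $r_{k-7}$ falls, this latch is $c_{k-6}$. Its control is on from the beginning of $k^+$ until the beginning of $(k-6)^-$, and by then $(k-7)^-$ has finished.

Task $k^+$ raises the number of inputs of $b_k$ that are on from two to three, and task $k^-$ lowers it from three to two. So $b_k$ moves as required. Finally, stage $j$ is filled when the full stages are $j-2,j-1$, and is emptied when they are $j,j+1,j+2$. Both operations are allowed. □

**Proposition 9** *A bounded-degree DHN that iterates $f$, with $O(|f|+\ell)$ nodes, can be constructed in polynomial time with either a triangle or a star of four edges as its inhibitory graph.*

**Proof:** *The triangle.* Use the cluster
$$a_k=\mathrm{maj}(b_{k-1},\neg a_{k-1},\neg a_{k+1}).$$
A member is held on if both others are off, and is held off if both others are on. Otherwise it copies its input $b$.

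Suppose $k^+$ is the next task, so that only $a_{k-1}$ is on. It is held on. The signal $a_{k+1}$ copies $b_k$, which is off because $(k-9)^-$ has finished. The signal $a_k$ copies $b_{k-1}$, so it becomes unstable exactly when $(k-1)^+$ has finished.

After $a_k$ rises, $a_{k+1}$ is held off and $a_k$ is stable. Now $a_{k-1}$ copies $b_{k-2}$, so it becomes unstable exactly when $(k-8)^-$ has finished. Its fall begins $(k-7)^-$.

Thus the hypotheses of Lemma 8 are maintained, and all moves are clean. The tasks continue until the engine halts in one of them. The following task still finishes, the one after that cannot begin, and the circuit is stable.

*The star.* With subscripts modulo 3, use
$$m_k=C(b_k;h),\quad a_k=C(m_{k-1};\neg h),\quad y=\mathrm{maj}(b_0,b_1,b_2),\quad u=\mathrm{maj}(m_0,m_1,m_2).$$
For the moment, suppose $h$ can rise exactly when $y$ is on and $u$ is off, and can fall exactly when $y$ is off and $u$ is on. Just before task $k^+$, the elements $m_{k-2},m_{k-1},u$ are on and $m_k,y,h$ are off. For $k=3$ this is the initial state.

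While $h$ is off, no $m$ can rise and no $a$ can fall. Exactly two independent chains of moves take place. In one, task $k^+$ runs and then $y$ rises. In the other, $m_{k-2}$ falls and then $u$ falls. When both have finished, $h$ rises.

While $h$ is on, no $m$ can fall and no $a$ can rise. Task $(k-7)^-$ runs and then $y$ falls. Independently, $m_k$ rises and then $u$ rises. When both chains have finished, $h$ falls, and we are just before task $(k+1)^+$. So Lemma 8 applies and all moves are clean. When the engine halts, the other chain finishes and $h$ moves no more.

It remains to realize $h$. Convert the other elements as in the Appendix, and make $h$ a single node. As a control, it has edges of weight $+1$ to the inner nodes of the three $m_k$ and of weight $-1$ to the inner nodes of the three $a_k$. Join it also to the node representing $y$ with weight $+2$, and to the node representing $u$ with weight $-2$. The inhibitory graph is then a star with four edges, and
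$$\varphi_h=\Big(2x_y-\sum_k x_{a_k}\Big)+\Big(\sum_k x_{m_k}-2x_u\Big),$$
where the sums are over inner nodes.

In the runs described above each sum is $\pm1$. While $h$ is off, each bracket equals $1$ once its chain has finished, and is at most $-1$ before that. Hence $\varphi_h>0$ exactly when both chains have finished. While $h$ is on, each bracket equals $-1$ once its chain has finished, and is at least $1$ before that. So $h$ obeys the assumed rule at every step. □

The star construction uses the convention that a node with zero field keeps its state. The other two constructions have no zero fields.

**Proof of Theorem 1(b):** A graph without two disjoint edges is a star or a triangle. The triangle is covered by Proposition 9.

For a star with more than four edges, attach each extra leaf to $h$ with weight $-1$ and freeze it, as for constants in the Appendix. Cancel its effect by a second frozen node in the same state, attached with weight $+1$.

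If $I$ has two disjoint edges, identify them with $g_0g_1$ and $h_0h_1$ in Proposition 7. That network has no other edges among these four nodes. Add the remaining vertices of $I$ as frozen nodes, multiply all weights by $|E(I)|$, and give the remaining edges of $I$ weight $-1$. All fields were nonzero integers before the multiplication, so none changes sign.

In every case we obtain a network with inhibitory graph $I$ that iterates $f$. If $f$ is the identity on one bit, then $n=O(\ell)$, and every complete sequence has at least $3^\ell-1$ moves.

For PSPACE-hardness, let $f$ be the step function of a polynomial-space Turing machine, with halting configurations fixed. Let $z$ be the initial configuration, and take $\ell=m$. Since $\tau\ge2^m$, the unique reachable stable state displays the halting configuration. □

## 8 Locally Perturbed Networks and Nearly Bipartite Graphs

Kasif et al. [KBDS93, Section 7] were concerned that learning by weight modification might destabilize a network for a long time. They asked for networks in which a small perturbation of a stable configuration forces exponentially many moves. Such networks exist with the least inhibition that Theorem 1 permits.

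**Corollary 10** *There are DHNs of maximum degree four with two inhibitory edges, each in a stable state, such that after one is added to the weight of a single edge, every complete legal sequence has $2^{\Omega(n)}$ moves. Finding the state in which such a perturbed network settles is PSPACE-hard.*

**Proof:** In Proposition 7, take the state just after $d_0$ first rises. The only unstable node is the inner node of the latch $q_0$. It has degree three and field $1$, the field coming from its control edge. Attach to it a frozen off node with weight $1$. The network is now stable.

Add one to the weight of the control edge. That edge and the new one together contribute $2x_{d_0}-1\in\{1,-3\}$. This has the sign of $x_{d_0}$, and it matters only when the two heavy edges of the inner node cancel. So the latch obeys its original rule, and the computation resumes. □

To *switch* a set of nodes is to reverse their states and negate the weights of the edges leaving the set. This preserves every product $x_v\varphi_v$. Theorem 1 therefore also applies to networks that have inhibitory graph $I$ after switching. A network with only inhibitory edges is an instance of MAX-CUT with weights $|w_{uv}|$, and its moves are the improving single-vertex flips.

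**Corollary 11** *Consider MAX-CUT with positive weights. If deleting one edge makes the graph bipartite, then from every cut a local optimum can be reached in $O(n)$ improving flips. If two deletions are permitted, every route to a local optimum may need $2^{\Omega(n)}$ flips, and finding a reachable local optimum is PSPACE-hard, even at maximum degree four.*

**Proof:** For the first statement, switch one side of the bipartition and apply Proposition 4.

For the second, modify the sequencer of Proposition 7. Insert a copy $q_s'$ between $q_s$ and $g_{\bar s}$, and a copy $p_s'$ between $p_s$ and $h_s$. Make each copy a cluster of size one, so that it is a single node.

The fall of $q_s'$ and the rise of $p'_s$ become extra lines of the table. The rise of $q_s'$ may be delayed, but it has no effect until $g_s$ falls. Then $g_{\bar s}$ waits for it, so it occurs before $q_s$ changes again. Likewise the fall of $p_s'$ has no effect until $h_{\bar s}$ rises, and then $h_s$ waits for it. All moves remain clean, and the network still iterates $f$.

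Put the inner nodes and the four copies in one class. Put the outer nodes and $g_0,g_1,h_0,h_1$ in the other. The frozen pairs form pendant paths and can be assigned alternately. Every excitatory edge now joins the two classes, while both inhibitory edges lie inside one class. Switching a class makes all edges inhibitory. □

This strengthens the degree-four lower bounds of [MT10, MS24] to graphs that are two edges away from bipartite.

## 9 Random Firing with One Inhibitory Edge

With one inhibitory edge a short route to stability always exists. We now show that the network need not find it under the rule of [Hop82], in which the next node to be examined is chosen uniformly at random. Long chains of nodes have predictable delays under this rule, and timing can take over most of the work of the sequencer. The construction is in the spirit of Huffman's feedback circuits with one inverter [Huf71].

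**Proposition 12** *There are DHNs of maximum degree four with exactly one inhibitory edge, and initial states, from which random firing makes $2^{\Omega(n)}$ moves with probability $1-2^{-\Omega(n)}$.*

**Proof:** Take the engine for the identity on one bit. Let $L=C\ell$, where $C$ is a large even constant. The sequencer consists of a gate $\nu=\neg Z_0$ followed by a line of $11L$ copies. Let $v_d$ be the copy at position $dL$, and put
$$K_j=v_{2j+3}\vee v_{2j+5}\qquad(j=0,1,2,3).$$
Then $n=O(\ell)$, and the only inhibitory edge enters $\nu$.

Give the nodes independent Poisson clocks of rate one. This does not change the distribution of the sequence of moves. Each copy has two nodes, so we measure time in units of $2L$. Each move of $\nu$ sends a *front* along the line, which reaches $v_d$ after $d$ units on average.

In the *ideal schedule*, fronts travel at exactly this speed and everything else is instantaneous. Modulo 8, the gate $\nu$ rises at time 0 and falls at time 3, and $K_j$ is on from time $2j+3$ to time $2j+8$. This is consistent with $\nu=\neg Z_0$. One engine operation occurs at each integer time. Stage $j$ is filled when stages $j-2,j-1$ are full, and is emptied when stages $j,j+1,j+2$ are full, so all operations are allowed. We start in the ideal state at time $4.5$, with stages 3 and 0 holding $\omega_0$.

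Assign an independent exponential waiting time to each node move of the ideal schedule, up to the halting of the engine. With $\varepsilon=1/100$, require the following.

1. For each front, every partial sum of its waiting times along the line is within $\varepsilon$ units of its mean.
2. For each operation, the waiting times of all its moves, including those of $K_j$ and $\nu$, sum to at most $\varepsilon$ units.

An operation has $O(\ell)$ moves, independently of $C$. For large $C$, Chernoff's bound shows that each requirement fails with probability at most $e^{-cL}$, where $c>0$ is absolute. There are $O(L3^\ell)$ requirements, so for large $C$ they all hold with probability $1-2^{-\Omega(n)}$.

Suppose they hold, and argue by induction on time. Consecutive fronts leave $\nu$ within $2\varepsilon$ of their ideal spacing of 3 or 5 units, so they never meet. Arrivals and operations scheduled for consecutive integer times are caused by fronts at most three apart. Their relative timing error is at most $10\varepsilon<1$, so they occur in the ideal order. Hence all moves are clean and operations do not overlap. The engine runs through all $\tau$ steps. □

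## 10 Summary

We have classified all inhibitory graphs by the worst-case length of the shortest route to a stable state. For a star with at most three edges this length is linear. For every other graph it is exponential, and the network can carry out any polynomial-space computation regardless of the firing order. Thus being nearly excitatory makes the energy easy to minimize, but gives no protection against slow relaxation.

Two questions are left open.

1. Does a bounded number of inhibitory edges force exponential convergence in some planar networks? Our engine is not planar.
2. Which inhibitory stars permit exponential convergence when zero fields are excluded? The rest of Theorem 1 does not depend on zero fields.

## A Appendix

We prove Proposition 5. Suppose there are $N$ blocks, and give block $k$ the scale $M=16^{N+1-k}$. An edge to an input ends at the node representing that input. It is negative exactly when the input is negated. The weights below are absolute values.

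- A gate outside a cluster has an *inner* node and an *outer* node, joined by an excitatory edge of weight $M$. The inner node is joined to each input with weight $2M$. The outer node represents the gate.
- A latch has an inner and an outer node joined in the same way. The inner node is joined to the supply with weight $M$ and to the control with weight $1$. The outer node represents the latch.
- A cluster member is a single node, joined to each input with weight $2M$. One edge serves both of two mutual inputs.
- Each occurrence of a constant is a private *frozen* node. It is joined to a private partner in the same state by an excitatory edge of weight $16^{N+1}$. Neither node ever moves.

Initially both nodes of an element carry its value.

Consider the representing node of an element of scale $M$. Each edge to a reader outside its block either belongs to a later block or is a control edge. So it has weight at most $M/8$, and these edges contribute at most $M/2$ to the field in total. The bound remains true for the edges of weight 2 used in Sections 7 and 8.

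It follows that an outer node copies its inner node. The inputs of a gate contribute an odd multiple of $2M$, so the inner node of a gate, or a cluster member, follows the majority of its inputs.

The inner node of a latch $C(a;b)$ has field
$$M(x_a+x_{\mathrm{outer}})+x_b ,$$
where $x_a$ and $x_b$ include any negations. It therefore follows the majority of $a$, $b$ and the outer node. No field is zero, which proves (i).

Under the hypotheses of (ii), an inner node has at most three inputs and one outer node. An outer node has one inner node and at most three readers. A cluster member has at most three inputs and one further reader. This proves (ii).

For (iii), we show by induction that an inner node differs from its outer node only when the element is unstable. If the two nodes agree, then the outer node is stable, and the inner node is unstable exactly when the element is. Once the inner node has moved, it is stable and the outer node is unstable. Clean moves of other elements preserve this situation until the outer node moves, which is then a move of the circuit. A cluster member is unstable in the network exactly when it is unstable in the circuit.

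Thus each unstable element has exactly one unstable node, and each stable element has none. This proves (iii). □
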